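# A Determinant Formula for the Communication Cost of Estimating Pairwise Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantities used to describe or compare data sets are averages of a kernel over pairs of observations. Examples are the maximum mean discrepancy, the AUC and Kendall's tau. When the data are split between two parties, estimating such an average within $\varepsilon$ takes about $1/\varepsilon$ communication for the worst bounded kernel. For a given kernel, the optimal cost was known only in special cases. This paper determines it for every bounded kernel, up to powers of $\log(1/\varepsilon)$, when bits and observations have unit cost. The cost is the largest $k$ for which some $k\times k$ kernel matrix $M$ satisfies $|\det M|^{1/k}>\varepsilon k^{3/2}$. It is attained with two messages, and also on each link of an arbitrary network. The formula gives the tight worst-case rates $\varepsilon^{-2/3}$ for positive definite kernels and $\varepsilon^{-2d/(2d+1)}$ for Boolean kernels of VC dimension $d$. For positive definite kernels on $b$-bit observations, we also reduce the known $O(b/\varepsilon)$ bits to an optimal $O((b/\varepsilon)^{2/3})$.

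## 1 Introduction

Statistical procedures are increasingly run on data held at several sites, where communication is the scarce resource. Sample means are easy to compute in this situation, since each site only has to report one number. Averages over *pairs* of observations are harder, because most pairs have their two members at different sites. Such averages arise in two-sample testing, ranking, dependence measurement and clustering.

Exchanging random subsamples gives accuracy $\varepsilon$ with about $1/\varepsilon^2$ observations. Gopalan, Meka, Raghavendra, Singhal and Wigderson [7] reduced this to $1/\varepsilon$, and showed that the new rate is optimal for the worst bounded kernel. They also found cheaper protocols for several special kernels. This leaves a basic question unanswered: what is the optimal cost for a *given* kernel?

In this paper, we answer the question for all bounded kernels, up to powers of $\log(1/\varepsilon)$, in the model where an observation counts as one unit of communication. The answer depends on the kernel only through the determinants of its finite submatrices. It requires no smoothness, symmetry or positivity, and no condition on the domain. We show that two messages always suffice, that a similar formula governs single-message protocols, and that the same cost per link can be achieved with any number of sites. The upper bound turns small determinants into an accurate random coreset. The lower bound turns one large determinant into a hard instance. For positive definite kernels, we also obtain the optimal worst-case cost in bits up to a constant factor.

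Section 2 fixes the notation and states the problem, and Section 3 reviews earlier work. Section 4 presents the algorithms with their guarantees and matching lower bounds. Section 5 evaluates the formula on kernels used in machine learning. All proofs are in the appendix.

## 2 Background

### 2.1 Definitions and Notations

A *kernel* is a function $f:\mathcal X\times\mathcal Y\to[-1,1]$ on arbitrary sets. All measures on these sets are finitely supported. For signed measures $\alpha,\beta$ we write
$$f(\alpha,\beta)=\sum_{x,y}\alpha(x)\beta(y)f(x,y),$$
and we identify a point $x$ with the unit mass $[x]$.

Throughout, $\varepsilon\in(0,1/2]$ and $L=\ln(e/\varepsilon)$. The letters $c,K$ denote positive absolute constants, which may change between occurrences. The notation $\tilde O,\tilde\Theta$ hides powers of $L$ as $\varepsilon\to0$.

For $k\ge1$, let
$$\delta_k(f)=\sup_{x_1,\dots,x_k,\;y_1,\dots,y_k}\Big|\det\big(f(x_i,y_j)\big)_{i,j\le k}\Big|^{1/k}.$$
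For $s\in\{1,3/2\}$, define
$$D_s(f,\varepsilon)=\max\{k\ge1:\ \delta_k(f)>\varepsilon k^s\},\tag{1}$$
with $\max\emptyset=0$. Hadamard's inequality gives $\delta_k(f)\le\sqrt k$. Hence $D_{3/2}<1/\varepsilon$ and $D_1<1/\varepsilon^2$.

### 2.2 Problem Statement

The kernel $f$ is public. Alice holds a distribution $p$ on $\mathcal X$ and Bob holds a distribution $q$ on $\mathcal Y$, for instance the empirical distributions of their samples. They share random coins. On every input, Bob must output $f(p,q)$ within $\varepsilon$ with probability at least $2/3$.

We measure communication as in [12]. A *symbol* is either a bit or an observation that the sender owns or has received. We use three measures of the smallest worst-case cost:

- $C(f,\varepsilon)$ is the number of symbols, with any number of messages.
- $C^{\to}(f,\varepsilon)$ is the number of symbols when there is a single message, from Alice to Bob.
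- $R(f,\varepsilon)$ is the number of bits when only bits may be sent, which is the model of [7].

If observations are $b$-bit strings, then $C\le R\le(b+1)C$.

Two examples will serve as illustrations. The first is the squared maximum mean discrepancy (MMD) of a positive definite kernel [8],
$$\mathrm{MMD}^2(p,q)=f(p,p)+f(q,q)-2f(p,q).$$
Its first two terms are computed locally, so the difficulty lies in $f(p,q)$. The second is the $U$-statistic of a symmetric kernel, which we normalize as
$$\hat U_n(f)=\frac1{n^2}\sum_{i,j=1}^nf(X_i,X_j).\tag{2}$$
Here the observations $X_1,\dots,X_n$ are spread arbitrarily over the nodes of a network.

## 3 Related Work

The two-party problem was studied systematically in [7]. Their debiasing protocol exchanges $O(1/\varepsilon)$ random observations and cancels the first-order sampling errors. It gives $R(f,\varepsilon)=O(b/\varepsilon)$ on $b$-bit domains. They obtain better bounds for several special classes, including optimal ones for the Equality and Greater-than functions. They also prove lower bounds by spectral and discrepancy methods. We use their debiasing identity, and our interactive lower bound is likewise spectral. What we add is a single quantity that bounds the cost from both sides for every kernel. On networks, Colin et al. [5] estimate (2) by evaluating the kernel between local and propagated observations and then averaging across nodes. The last step of our network protocol follows this scheme.

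Our coreset draws on discrepancy theory. Determinants were introduced as lower bounds on discrepancy in [16] and shown to be nearly tight in [17]. An $\ell_2$ counterpart appears in [15]. Partial colorings and the entropy method go back to [2, 20], and halving by colorings is used in [18]. Summaries with one buffer per weight are standard [1, 13]. Discrepancy has also been applied to kernel coresets [6, 13, 19] and to distributed range counting [11]. Our single-message result is close to this literature, and its lower bound is a volume argument of the kind used in [9].

## 4 CoDe Algorithms

Our algorithms, called CoDe, combine a *coreset* with *debiasing*. For any approximations $\hat p$ of $p$ and $\hat q$ of $q$, bilinearity gives the identity used in [7]:
$$f(p,q)=f(\hat p,q)+f(p-\hat p,\hat q)+f(p-\hat p,q-\hat q).\tag{3}$$
Once $\hat p$ and $\hat q$ have been exchanged, Bob knows the first term and Alice knows the second. If $\hat q$ is an i.i.d. sample, the third term is small as soon as $f(p-\hat p,y)$ is small in mean square over $y\sim q$. Alice does not know $q$, so she draws $\hat p$ at random in a way that controls the mean square at each fixed $y$.

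We treat two parties first, then networks, and finally the cost in bits.

### 4.1 Two-Party Setting

Fix $s\in\{1,3/2\}$ and set
$$m=\lceil 8(D_s(f,\varepsilon)+1)L\rceil,\qquad N=\lceil\varepsilon^{-2}\rceil.\tag{4}$$
Determinants enter the upper bounds only through the following lemma.

**Lemma 1.** *For any $m$ pairs $(x_i,x_i')\in\mathcal X^2$, there is a random vector $\chi\in\{-1,0,1\}^m$ with the following properties. It has the same law as $-\chi$, it always has at least $m/8$ nonzero entries, and*
$$\mathbb E\Big(\sum_{i=1}^m\chi_i\big(f(x_i,y)-f(x_i',y)\big)\Big)^2\le512\,\varepsilon^2m^{2s}\qquad\text{for all }y\in\mathcal Y.$$

Algorithm 1 uses these vectors to shorten a weighted list while preserving its total weight.

> **Algorithm 1** Compaction of a weighted list
>
> While at least $2m$ entries have the same weight:
> 1. Take $2m$ of them, form pairs $(x_i,x_i')$, and draw a fresh $\chi$ as in Lemma 1.
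> 2. Whenever $\chi_i=1$, double the weight of $x_i$ and delete $x_i'$.
> 3. Whenever $\chi_i=-1$, double the weight of $x_i'$ and delete $x_i$.

**Lemma 2.** *Start from $N$ i.i.d. draws from $p$, each of weight $1/N$. Run Algorithm 1, choosing each group of $2m$ entries by any rule that depends only on the past. The result is a distribution $\hat p$ described by $O(mL)$ symbols, and for all $y\in\mathcal Y$,*
$$\mathbb E f(\hat p,y)=f(p,y),\qquad \mathbb E f(p-\hat p,y)^2\le2049\,\varepsilon^2m^{2s-2}.$$

Both lemmas are proved in Appendix B. The complete protocol is Algorithm 2.

> **Algorithm 2** CoDe for two parties
>
> **Require:** $m,N$ as in (4) with $s=3/2$, and $r=10^5m$
> 1. Bob sends $r$ i.i.d. draws from $q$. Let $\hat q$ be their empirical distribution.
> 2. Alice builds $\hat p$ as in Lemma 2, independently of $\hat q$.
> 3. Alice sends $\hat p$ and a number $Z$ within $\varepsilon/4$ of $f(p-\hat p,\hat q)$.
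> 4. Bob outputs $f(\hat p,q)+Z$.

Our main result states that this protocol is nearly optimal for every kernel.

**Theorem 1.** *Let $f$ be any kernel, let $\varepsilon\in(0,1/2]$, and put $D=D_{3/2}(f,\varepsilon)$. Then*
$$\frac{D+1}{KL^2}\ \le\ C(f,\varepsilon)+1\ \le\ KL^2(D+1).$$
*The upper bound is attained by Algorithm 2.*

*Proof.* See Appendix C.1. ∎

The lower bound allows any number of rounds. Interaction beyond two messages therefore never saves more than a polylogarithmic factor. The gain from the second message is quantified by the next result.

**Theorem 2.** *The inequalities of Theorem 1 also hold for $C^{\to}(f,\varepsilon)$, with $D=D_1(f,\varepsilon)$.*

*Proof.* See Appendix C.2. ∎

For instance, if $\delta_k(f)$ is of order $k^a$, then
$$C^\to(f,\varepsilon)=\tilde\Theta\big(\varepsilon^{-1/(1-a)}\big),\qquad C(f,\varepsilon)=\tilde\Theta\big(\varepsilon^{-2/(3-2a)}\big).\tag{5}$$

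**Comparison to the debiasing protocol.** The protocol of [7] uses i.i.d. samples for both $\hat p$ and $\hat q$ in (3). Its rate $1/\varepsilon$ corresponds to $a=1/2$, where Hadamard's inequality is tight. Theorem 1 improves the rate polynomially whenever $\delta_k(f)=O(k^a)$ for some $a<1/2$. The matrices of Equality and Greater-than on the integers are totally unimodular and have infinite rank. For them $\delta_k=1$, and the formula recovers the optimal rate $\varepsilon^{-2/3}$.

**Remark 1.** Observations need not be sent in full. Suppose that $f(x,y)$ can be computed within $\varepsilon/100$ by a $w$-bit randomized one-way protocol in each direction. Replace each transmitted observation by $O(L)$ such messages and take medians. Every kernel evaluation then has expected error at most $\varepsilon/50$. The evaluations used by Algorithm 2 have total absolute weight at most $3$, so the additional error exceeds $\varepsilon/4$ with probability at most $0.24$. This fits in the slack left in Appendix C.1. Hence $R(f,\varepsilon)=O\big(wL^3(D_{3/2}+1)\big)$.

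### 4.2 Network Setting

We now estimate (2) on a connected graph. The nodes know $n$ and a rooted spanning tree. The schedule of transmissions is fixed in advance, so silence carries no information. Every node must output $\hat U_n(f)$ within $\varepsilon$ with probability at least $2/3$.

Lemma 2 allows the compactions to be done in any order. They can therefore be carried out while the observations travel to the root, as in Algorithm 3.

> **Algorithm 3** CoDe on a network
>
> **Require:** $m,N,r$ as in Algorithm 2
> 1. Each node tells its parent how many observations its subtree holds.
> 2. The root creates $N$ coreset tickets and $r$ test tickets. Each node assigns every ticket it holds independently to one of its observations or to a child, in proportion to the numbers of observations. Only ticket counts are sent.
> 3. From the leaves upward, each node pools its coreset draws, of weight $1/N$ each, with the lists of its children. It runs Algorithm 1 and sends the result to its parent, together with all test draws of its subtree.
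> 4. The root broadcasts its list $\hat p$ and the empirical distribution $\hat q$ of the test draws.
> 5. For each of its observations $x$, each node rounds $f(\hat p,x)+f(x,\hat q)-f(\hat p,\hat q)$ to the nearest multiple of $\varepsilon/2$. These $n$ values are averaged along the tree, and the average is broadcast.

**Theorem 3.** *Let $f$ be a symmetric kernel and put $D=D_{3/2}(f,\varepsilon)$. Algorithm 3 estimates $\hat U_n(f)$ and sends $O((D+1)L^2+\log n)$ symbols over each edge.*

*Conversely, let $n\ge2/\varepsilon^2$ be even. For every correct protocol and every split of the nodes into two nonempty sets, the number $T$ of symbols crossing the split satisfies $T+1\ge(D+1)/(KL^2)$.*

*Proof.* See Appendix C.3. ∎

The load does not depend on the number of nodes. On a tree, it is optimal on every edge up to logarithmic terms.

### 4.3 Bit-Constrained Setting

For high-dimensional data, an observation costs far more than a bit. When $f$ is positive definite, the two can be traded against each other. The last term of (3) is then the inner product of two short vectors in feature space, and it can be estimated from the signs of random projections [4, 14].

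**Theorem 4.** *Let $1\le b\le\varepsilon^{-2}$ be an integer.*

1. *Every positive definite kernel with $f(x,x)\le1$ on at most $2^b$ points satisfies $R(f,\varepsilon)\le K(b/\varepsilon)^{2/3}$.*
2. *If $b\ge2\log_2(2/\varepsilon)$, some such kernel satisfies $R(f,\varepsilon)\ge c(b/\varepsilon)^{2/3}-1$.*
3. *For $1\le d\le\varepsilon^{-2}$, the Gaussian kernel $f(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^d$ satisfies $R(f,\varepsilon)=\tilde\Theta\big((d/\varepsilon)^{2/3}\big)$, uniformly in $d$.*

*Proof.* See Appendix C.4. ∎

Debiasing alone gives $O(b/\varepsilon)$ bits and random projections alone give $O(\varepsilon^{-2})$. Part 1 improves on both when $b=o(\varepsilon^{-2})$. Part 3 explains why Theorem 1 is stated in symbols. The Gaussian kernel has $\delta_k=1$ in every dimension, so these determinants alone cannot give its cost in bits.

## 5 Applications

Theorems 1 to 3 reduce the analysis of a statistic to an estimate of $\delta_k$. Table 1 lists the outcome for five families, and Appendix D proves the estimates.

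| Kernel | Order of $\delta_k$ | One message | Two or more messages |
|---|---|---|---|
| Positive definite, $f(x,x)\le 1$ (worst case) | $1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ |
| AUC, Kendall's tau | $1$, up to logarithms | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ |
| Euclidean distance on a ball of diameter 1 in $\mathbb R^d$ | $k^{-1/d}$ | $\varepsilon^{-d/(d+1)}$ | $\varepsilon^{-2d/(3d+2)}$ |
| Boolean, VC dimension $d\ge 1$ (worst case) | $k^{1/2-1/(2d)}$ | $\varepsilon^{-2d/(d+1)}$ | $\varepsilon^{-2d/(2d+1)}$ |
| Boolean, infinite VC dimension | $k^{1/2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

*Table 1: Optimal number of symbols, up to powers of $L$, for fixed $d$.*

**Maximum mean discrepancy.** The worst case in the first row is attained by the Gaussian and Laplace kernels on $\mathbb R^d$. For two samples of size $n$ from the same law, the squared MMD is of order $1/n$ [8]. At that accuracy, the general bound $1/\varepsilon$ amounts to sending a whole sample. Theorem 1 shows that $\tilde O(n^{2/3})$ symbols suffice for every bounded positive definite kernel.

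**Distance statistics.** The third row covers the energy distance and the scatter of a cluster. Its exponent increases from $2/5$ on the line towards $2/3$ as the dimension grows.

**Average accuracy of classifiers.** Let $f(h,y)\in\{0,1\}$ indicate whether the classifier $h$ is correct on the labeled example $y$. Then $f(p,q)$ is the accuracy of Alice's randomized classifier on Bob's data. The last two rows give a dichotomy: a Boolean kernel admits a rate $O(\varepsilon^{-\theta})$ with $\theta<1$ if and only if its rows form a class of finite VC dimension.

## 6 Conclusion

We have characterized the communication cost of estimating a pairwise average for every bounded kernel, with one message or many, and extended the protocol to networks. Some questions remain. The two bounds of Theorem 1 differ by a factor $L^4$. Our proof of Lemma 1 is existential, and we make no claim about the running time of Algorithm 1. Finally, it would be interesting to find an analogous formula for kernels of three or more arguments.

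# Appendix

## A Preliminary Results

The interactive lower bounds rest on the Gap-Hamming theorem [3]. It states that if Alice and Bob hold $u,v\in\{-1,1\}^t$ with $|\langle u,v\rangle|\ge\sqrt t$, then finding the sign of $\langle u,v\rangle$ with probability $2/3$ takes $\Omega(t)$ bits. We need a wider gap.

**Lemma 3.** *Under the promise $|\langle u,v\rangle|\ge13\sqrt t$, finding the sign with probability $2/3$ takes at least $ct-1$ bits.*

*Proof.* Let $a=8\cdot13^2$ and $t'=\lfloor t/a\rfloor$. By taking $c$ small, we may assume $t'\ge4$. Given an instance of length $t'$ with gap $\sqrt{t'}$, repeat each coordinate $a$ times and pad with fewer than $a$ ones. The sign is preserved, and the new inner product has absolute value at least $a(\sqrt{t'}-1)\ge\sqrt{at/8}=13\sqrt t$. ∎

The next lemma lets us use signed inputs.

**Lemma 4.** *Suppose a $B$-bit protocol estimates $f(p,q)$ within $\eta$ for all distributions on two given sets. Then $O(B+L)$ bits suffice to estimate $f(\alpha,\beta)$ within $\eta+\varepsilon/10$, for all signed measures on these sets with $\|\alpha\|_1,\|\beta\|_1\le1$.*

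*Proof.* Write $\alpha=a_+p_+-a_-p_-$ and $\beta=b_+q_+-b_-q_-$, where $p_\pm,q_\pm$ are distributions and the coefficients are nonnegative, with $a_++a_-\le1$ and $b_++b_-\le1$. Estimate each of the four values $f(p_\pm,q_\pm)$ by the median of a constant number of runs, clipped to $[-1,1]$. With probability at least $2/3$, all four estimates are within $\eta$. Alice sends $a_+$ and $a_-$ within $\varepsilon/20$, and Bob combines the estimates bilinearly. ∎

**Lemma 5.** *Let $M=(f(x_i,y_j))_{i,j\le k}$ satisfy $|\det M|^{1/k}>\varepsilon k^{3/2}$. Suppose a $B$-bit protocol estimates $f(p,q)$ within $5\varepsilon$ for all $p$ on $\{x_i\}$ and $q$ on $\{y_j\}$. Then $k\le KL(B+L)$.*

*Proof.* Put $\tau=\varepsilon k^{3/2}$. Let $M=\sum_j\sigma_ja_jb_j^\top$ be a singular value decomposition, with $k\ge\sigma_1\ge\dots\ge\sigma_k$. Let $t$ be the number of singular values that are at least $\tau/2$. Then $\tau^k<k^t(\tau/2)^{k-t}$, which gives
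$$2^k<(2k/\tau)^t\le(2/\varepsilon)^t.$$
Hence $t\ge k\ln2/L$.

Given $u,v\in\{-1,1\}^t$, the parties form
$$\alpha=\frac1{\sqrt{tk}}\sum_{j\le t}\frac{\tau}{2\sigma_j}u_ja_j,\qquad\beta=\frac1{\sqrt{tk}}\sum_{j\le t}v_jb_j .$$
Both vectors have Euclidean norm at most $k^{-1/2}$, and thus $\ell_1$ norm at most $1$. Viewed as signed measures, they satisfy
$$f(\alpha,\beta)=\alpha^\top M\beta=\frac{\varepsilon\sqrt k}{2t}\langle u,v\rangle .$$
Under the promise of Lemma 3, this has absolute value at least $6.5\varepsilon$. Lemma 4 estimates it within $5.1\varepsilon$, which reveals its sign. Therefore $t\le K(B+L)$. ∎

## B Analysis of the Coreset

### B.1 Proof of Lemma 1

Write $D=D_s(f,\varepsilon)$, $a_i(y)=f(x_i,y)-f(x_i',y)$ and $\lambda=16\varepsilon m^{s-1/2}$. Fix for now a distribution $q$ on $\mathcal Y$, and let $G$ be the Gram matrix
$$G_{ij}=\mathbb E_{y\sim q}\,a_i(y)a_j(y).$$

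**Step 1: a determinant bound.** We claim that
$$\ln\det(I+G/\lambda^2)\le m/2.\tag{6}$$
Let $S$ be a set of $k$ indices, and let $y_1,\dots,y_k$ be i.i.d. with law $q$. The Cauchy–Binet formula and multilinearity in the rows give
$$\det G_{S,S}=\frac1{k!}\,\mathbb E\Big[\det\big(a_i(y_j)\big)_{i\in S,\,j\le k}^{\,2}\Big]\le\frac{(2\delta_k)^{2k}}{k!}.$$
Expand in principal minors and use $\binom mk\le m^k/k!$. This yields
$$\det(I+G/\lambda^2)\le\sum_{k=0}^mT_k^2\le\Big(\sum_{k=0}^mT_k\Big)^2,\qquad T_0=1,\quad T_k=\frac{(2\sqrt m\,\delta_k/\lambda)^k}{k!}.$$

For $D<k\le m$, definition (1) gives $\delta_k\le\varepsilon m^s$. Thus $T_k\le(m/8)^k/k!$, and these terms sum to at most $e^{m/8}$.

For $1\le k\le D$, we use $\delta_k\le\sqrt k$, $k!\ge k^{k/2}$ and $s\ge1$ to get $T_k\le\varepsilon^{-k}$. Together with $T_0$, these terms sum to at most $2\varepsilon^{-D}\le e^{(D+1)L}\le e^{m/8}$.

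Since $m\ge8$, the total is at most $2e^{m/8}\le e^{m/4}$. This proves (6).

**Step 2: a coloring adapted to $q$.** Let $\sigma$ be uniform on $\{-1,1\}^m$, let $g$ be an independent standard Gaussian vector, and put $W=G^{1/2}\sigma+\lambda g$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $W$. Set $\chi=(\sigma-\sigma')/2\in\{-1,0,1\}^m$.

The coordinates of $\sigma$ are independent, and Gaussians maximize entropy for a given covariance. With (6), this bounds the mutual information:
$$\sum_iI(\sigma_i;W)\le I(\sigma;W)\le\tfrac12\ln\det(I+G/\lambda^2)\le m/4.$$
Let $\mu_i=\mathbb E[\sigma_i\mid W]$. Pinsker's inequality gives $I(\sigma_i;W)\ge\frac12\mathbb E\mu_i^2$. Therefore
$$\mathbb E\|\chi\|_1=\sum_i\frac{1-\mathbb E\mu_i^2}{2}\ge\frac m4 .$$

Let $\gamma_1,\dots,\gamma_m$ be the eigenvalues of $G$. The conditional mean estimates $G^{1/2}\sigma$ at least as well as the linear estimator $G(G+\lambda^2I)^{-1}W$. Hence
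$$\mathbb E\,\chi^\top G\chi=\tfrac12\mathbb E\big\|G^{1/2}\sigma-\mathbb E[G^{1/2}\sigma\mid W]\big\|^2\le\frac12\sum_j\frac{\lambda^2\gamma_j}{\gamma_j+\lambda^2}\le\frac{\lambda^2m}4 .$$
The last step uses $z/(1+z)\le\ln(1+z)$ and (6).

It follows that $\|\chi\|_1-\chi^\top G\chi/(2\lambda^2)$ has mean at least $m/8$. Some outcome reaches this value. That outcome satisfies
$$\|\chi\|_1\ge m/8,\qquad\mathbb E_{y\sim q}\Big(\sum_i\chi_ia_i(y)\Big)^2=\chi^\top G\chi\le2\lambda^2m=512\,\varepsilon^2m^{2s}=:\Delta^2 .$$

**Step 3: removing the dependence on $q$.** Let $\mathcal C$ be the finite set of $\chi\in\{-1,0,1\}^m$ with $\|\chi\|_1\ge m/8$. Associate with each $y$ the vector $v_y\in\mathbb R^{\mathcal C}$ with entries $(\sum_i\chi_ia_i(y))^2$. By Step 2, the convex hull of these vectors does not meet the open orthant $(\Delta^2,\infty)^{\mathcal C}$. A separating hyperplane gives a probability vector $\pi$ on $\mathcal C$ with $\langle\pi,v_y\rangle\le\Delta^2$ for all $y$. Draw $\chi$ from $\pi$ and multiply it by an independent uniform sign. ∎

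### B.2 Proof of Lemma 2

The total weight remains $1$, and every weight has the form $2^\ell/N\le1$. There are thus $O(L)$ possible weights. At the end, each is carried by fewer than $2m$ entries. Listing the entries by weight, with their counts, takes $O(mL)$ symbols.

Fix $y$. A compaction at weight $w$ changes $f(\hat p,y)$ by $w\sum_i\chi_ia_i(y)$. Given the past, this change has mean zero and second moment at most $w^2\Delta^2$.

The same compaction lowers the total mass of entries of weight at most $w$ by at least $wm/4$. That mass never increases, so there are at most $4/(wm)$ compactions at weight $w$. A compaction also requires $2mw\le1$, so the weights at which compactions can occur sum to at most $1/m$.

The initial sample is unbiased, with variance at most $1/N\le\varepsilon^2$. Orthogonality of martingale increments now gives
$$\mathbb Ef(p-\hat p,y)^2\le\varepsilon^2+\sum_w\frac4{wm}\,w^2\Delta^2\le\varepsilon^2+\frac{4\Delta^2}{m^2}\le2049\,\varepsilon^2m^{2s-2}.\qquad∎$$

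## C Proofs for CoDe

### C.1 Proof of Theorem 1 (Interactive Protocols)

*Upper bound.* By (3), the error before rounding is $f(p-\hat p,\hat q-q)$. Given $\hat p$, it is an average of $r$ independent centered variables. Lemma 2 with $s=3/2$ yields
$$\mathbb Ef(p-\hat p,\hat q-q)^2\le\frac1r\,\mathbb E_{y\sim q}\mathbb Ef(p-\hat p,y)^2\le\frac{2049\,\varepsilon^2m}{r}\le\frac{\varepsilon^2}{48}.\tag{7}$$
By Chebyshev's inequality, the output is within $3\varepsilon/4$ of $f(p,q)$ with probability at least $11/12$. The cost is $r+O(mL)+O(L)=O((D+1)L^2)$.

*Lower bound.* The case $D=0$ is trivial. Otherwise, (1) provides a matrix as in Lemma 5, with $k=D<1/\varepsilon$. On inputs supported by its rows and columns, a symbol takes at most $2k+2$ values and can be encoded in $O(L)$ bits. Lemma 5 with $B=O(L\,C(f,\varepsilon))$ gives $D\le KL^2(C(f,\varepsilon)+1)$. ∎

### C.2 Proof of Theorem 2 (One Message)

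*Upper bound.* Take $s=1$ in Lemma 2. By Jensen's inequality, $f(\hat p,q)$ is an unbiased estimate of $f(p,q)$ with variance at most $2049\varepsilon^2$. Alice sends $10^4$ independent coresets and Bob averages the resulting estimates. Chebyshev's inequality bounds the failure probability by $1/3$.

*Lower bound.* Let $k=D_1(f,\varepsilon)\ge1$, and choose $M=(f(x_i,y_j))_{i,j\le k}$ with $|\det M|>(\varepsilon k)^k$. The body $\{M^\top\alpha:\|\alpha\|_1\le1\}$ has volume $2^k|\det M|/k!$. Let $P$ be a maximal subset whose points are more than $2.2\varepsilon$ apart in the sup norm. The cubes of side $4.4\varepsilon$ centered on $P$ cover the body. Since $k!\le e\sqrt k(k/e)^k$,
$$|P|\ge\frac{(2\varepsilon k)^k}{k!\,(4.4\varepsilon)^k}\ge\frac{1.2^k}{e\sqrt k}.$$

Suppose Alice holds $\alpha=a_+p_+-a_-p_-$, decomposed as in Lemma 4, with $M^\top\alpha\in P$. She sends $a_\pm$ within $\varepsilon/20$, and $O(\log2k)$ independent messages for each of $p_\pm$. Her messages do not depend on Bob's input, so he can decode them with $q=[y_j]$ for every $j$. Taking clipped medians, he obtains all coordinates of $M^\top\alpha$ within $1.1\varepsilon$ with probability at least $1/2$. This identifies the point of $P$.

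There must therefore be at least $|P|/2$ possible transmissions. As $k<\varepsilon^{-2}$, a transmission can be encoded in $O(L^2(C^\to+1))$ bits. Hence $k\le KL^2(C^\to+1)$. ∎

### C.3 Proof of Theorem 3 (Networks)

*Upper bound.* Let $p$ be the empirical distribution of the pooled sample. The tickets select $N+r$ i.i.d. draws from $p$. Step 3 is a run of Algorithm 1 in a particular order, so Lemma 2 applies to $\hat p$. Moreover, $\hat p$ is independent of $\hat q$. Before rounding, the average in Step 5 equals $f(\hat p,p)+f(p-\hat p,\hat q)$. Correctness follows from (3) and (7) with $q=p$.

Every transmitted list has been compacted and takes $O(mL)$ symbols. At most $r$ test draws cross an edge in each direction. Counts and partial sums take $O(L+\log n)$ bits. Padding messages to these lengths gives a fixed schedule.

*Lower bound.* Assume $k=D\ge1$, and take a matrix as in Lemma 5. Let $p,q$ be distributions on its rows and columns. Round them to distributions $p',q'$ on the same sets, with weights that are multiples of $2/n$. Each changes by at most $2k/n\le\varepsilon$ in $\ell_1$.

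Alice places the $n/2$ observations of $p'$ on one side of the split, and Bob places those of $q'$ on the other. They simulate the protocol with $O(TL)$ bits. By symmetry of $f$,
$$f(p',q')=2\hat U_n(f)-\tfrac12f(p',p')-\tfrac12f(q',q').$$
After Alice sends $f(p',p')$ within $\varepsilon$, Bob knows $f(p,q)$ within $5\varepsilon$. Lemma 5 gives $D\le KL^2(T+1)$. ∎

### C.4 Proof of Theorem 4 (Bits)

*Part 1.* Write $f(x,y)=\langle\phi(x),\phi(y)\rangle$ in a Euclidean space with $\|\phi(x)\|\le1$, and extend $\phi$ linearly to measures. Set $B=\lceil3(b/\varepsilon)^{2/3}\rceil$ and $r=\lceil B/b\rceil$.

The parties exchange $r$ i.i.d. draws each, with empirical distributions $\hat p$ and $\hat q$. The vectors $\xi=\phi(p-\hat p)$ and $\zeta=\phi(q-\hat q)$ are independent, and $\mathbb E\|\xi\|^2,\mathbb E\|\zeta\|^2\le1/r$. The last term of (3) is $\langle\xi,\zeta\rangle$.

Let $g_1,\dots,g_B$ be public standard Gaussian vectors. Alice sends the signs of $\langle g_j,\xi\rangle$, and Bob computes
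$$V=\sqrt{\frac\pi2}\,\frac1B\sum_{j=1}^B\operatorname{sign}\langle g_j,\xi\rangle\,\langle g_j,\zeta\rangle .$$
Given the samples, $\|\xi\|V$ has mean $\langle\xi,\zeta\rangle$ and variance at most $\pi\|\xi\|^2\|\zeta\|^2/(2B)$. Its mean squared error is therefore at most $\pi/(2r^2B)\le\pi\varepsilon^2/54$. Also $\mathbb EV^2\le2\pi$.

Alice sends $\|\xi\|$ and $f(p-\hat p,\hat q)$ within $\varepsilon/20$, and Bob substitutes in (3). The root mean squared error is at most
$$\Big(\sqrt{\pi/54}+\frac{\sqrt{2\pi}+1}{20}\Big)\varepsilon<\frac\varepsilon2 ,$$
so the failure probability is at most $1/4$. For every $b$, the cost is $2rb+B+O(L)=O((b/\varepsilon)^{2/3}+b)$. The first term dominates when $b\le\varepsilon^{-2}$.

*Part 2.* Let $d=\lfloor b/2\rfloor$ and $\ell=\lceil(\varepsilon^2d)^{-1/3}\rceil\le2(\varepsilon^2d)^{-1/3}$. The set $\{1,\dots,\ell\}\times\{-1,1\}^d$ has at most $2^b$ points. On it, consider the positive definite kernel
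$$f\big((i,x),(j,y)\big)=\mathbb 1\{i=j\}\,\langle x,y\rangle/d .$$
Split $u,v\in\{-1,1\}^{\ell d}$ into $\ell$ blocks $u_i,v_i$. Let $p$ and $q$ be uniform on the points $(i,u_i)$ and $(i,v_i)$ respectively. Then $f(p,q)=\langle u,v\rangle/(\ell^2d)$. Under the promise of Lemma 3, its absolute value is at least $13/(\ell^{3/2}\sqrt d)>\varepsilon$. Hence $R(f,\varepsilon)\ge c\ell d-1$, and $\ell d\ge(d/\varepsilon)^{2/3}$.

*Part 3, upper bound.* Let $\eta$ be a small constant multiple of $\varepsilon$, and put $\rho=\sqrt{2\ln(1/\eta)}$. Using public coins, partition $\mathbb R^d$ by a uniformly shifted grid of side $\rho\sqrt d/\eta$. Give each cell an independent uniform label from a set of size $\lceil1/\eta\rceil$. Encode $x$ by the label of its cell and by its position $\bar x$ within the cell, rounded to mesh $\eta/\sqrt d$. This takes $O(dL)$ bits.

On the encodings, define the positive definite kernel $f'(x,y)=\mathbb 1\{\text{equal labels}\}f(\bar x,\bar y)$. We have $\mathbb E|f'(x,y)-f(x,y)|=O(\eta)$ for all $x,y$, for the following reasons:

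- Points at distance at most $\rho$ lie in different cells with probability at most $\eta$.
- Points at greater distance satisfy $f(x,y)\le\eta$.
- Different cells have equal labels with probability at most $\eta$.
- Rounding changes $f$ by $O(\eta)$.

By Markov's inequality, the encoding changes the target by more than $\varepsilon/2$ with probability at most $1/12$. It remains to run the protocol of Part 1 on $f'$ with accuracy $\varepsilon/2$.

*Part 3, lower bound.* Let $J=\lceil4L\rceil$, so that $e/J!\le\varepsilon/2$. By restricting to a subspace, we may assume $d\le(J\varepsilon)^{-2}$. This changes the claimed bound only by a power of $L$.

Bernstein's inequality states that $|P'(0)|\le J\max_{[-1,1]}|P|$ for polynomials of degree at most $J$. By duality, there are finitely many $\theta_h\in[-1,1]$ and $w_h\in\mathbb R$ such that $\sum_h|w_h|\le J$ and $\sum_hw_hP(\theta_h)=P'(0)$ for all such $P$. Taylor's formula gives
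$$\Big|\sum_hw_he^{\theta_hz}-z\Big|\le\frac{e}{J!}\le\frac\varepsilon2\qquad(|z|\le1).\tag{8}$$

Set $\ell=\lfloor(J^2\varepsilon^2d)^{-1/3}\rfloor\ge1$, and split $u,v\in\{-1,1\}^{\ell d}$ into blocks as before. For centers $z_1,\dots,z_\ell\in\mathbb R^d$, define
$$\alpha=\frac1{2J\ell}\sum_{i,h}w_he^{\theta_h^2/2}\Big[z_i+\frac{\theta_hu_i}{\sqrt d}\Big],\qquad\beta=\frac1\ell\sum_i\Big[z_i+\frac{v_i}{\sqrt d}\Big].$$
Both measures have $\ell_1$ norm at most $1$. Choose the centers so far apart that pairs from different blocks contribute at most $\varepsilon/2$. Then (8) gives
$$\Big|f(\alpha,\beta)-\frac{\langle u,v\rangle}{2\sqrt e\,J\ell^2d}\Big|\le\varepsilon .$$
Under the promise of Lemma 3, the fraction has absolute value at least $13\varepsilon/(2\sqrt e)>3\varepsilon$. Lemma 4 estimates $f(\alpha,\beta)$ within $1.1\varepsilon$, which reveals the sign of $\langle u,v\rangle$. Therefore $R(f,\varepsilon)+L\ge c\,\ell d\ge\frac c2\,(d/(J\varepsilon))^{2/3}$. ∎

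## D Determinant Estimates

This section justifies Table 1. For (5), it is enough to bound $\delta_k$ from above for all $k$, and from below along a sequence of values of $k$ with bounded ratios.

We use two elementary facts. First, the Cauchy–Binet and Hadamard inequalities give, for vectors in a Hilbert space,
$$\big|\det(\langle\phi_i,\psi_j\rangle)_{i,j\le k}\big|\le\prod_i\|\phi_i\|\prod_j\|\psi_j\|.\tag{9}$$
Second, a finite subset of a metric space can be listed in *farthest-point order*, where each point maximizes the distance to the earlier ones. If $\rho_j$ is this distance for the $j$-th point, then the first $j$ points are $\rho_j$-separated.

**Positive definite kernels.** If $f(x,x)\le1$, then (9) gives $\delta_k\le1$. For the Gaussian and Laplace kernels on $\mathbb R^d$, distant points give matrices arbitrarily close to the identity. Hence $\delta_k=1$ for these kernels.

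**Rank statistics.** Let $f(x,y)=\prod_{l\le d}\operatorname{sign}(x_l-y_l)$ on $\mathbb R^d$. The AUC is an affine function of the case $d=1$, and Kendall's tau is the case $d=2$.

Given $2k$ points, replace each coordinate by its rank, written with $h=\lceil\log_22k\rceil$ bits. Write $\omega\prec a$ when $\omega$ is a prefix of $a$. Then
$$\operatorname{sign}(a-a')=\sum_{|\omega|<h}\big(\mathbb 1\{\omega1\prec a\}\mathbb 1\{\omega0\prec a'\}-\mathbb 1\{\omega0\prec a\}\mathbb 1\{\omega1\prec a'\}\big).$$
This is an inner product of two vectors of norm $\sqrt h$. Taking tensor products and applying (9) gives $\delta_k\le h^d$.

Conversely, interleave the first coordinates and fix the signs of the others. This produces the matrix with $1$ on and below the diagonal and $-1$ above it. Its determinant is $2^{k-1}$, so $\delta_k\ge1$.

**Euclidean distance.** We use the identity
$$\|x-y\|=\frac1{\sqrt\pi}\int_0^\infty\big(1-e^{-\|x-y\|^2/t^2}\big)\,dt.\tag{10}$$
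Since Gaussian kernels are positive definite, it yields Schoenberg's embedding: a map $\phi$ into a Hilbert space with $\|\phi(x)-\phi(y)\|^2=\|x-y\|$.

For the upper bound, list the $x_i$ in farthest-point order, and likewise the $y_j$. Comparing volumes gives $\rho_j\le2j^{-1/d}$. Let $x_i'$ and $y_j'$ be the nearest earlier points. Subtract the corresponding original rows, and then the corresponding columns. The determinant is unchanged. The entries with $i,j\ge2$ become
$$-2\langle\phi(x_i)-\phi(x_i'),\ \phi(y_j)-\phi(y_j')\rangle,$$
and the other entries lie in $[-1,1]$. Expanding along the first row and column gives at most $k^2$ terms. Each is bounded by a minor of this block of order $k-1$ or $k-2$. By (9), the determinant is at most $k^34^k(k!)^{-1/d}$ in absolute value. Thus $\delta_k\le Kk^{-1/d}$.

For the lower bound, take $k\ge2$ points of a cubic grid of mesh $\eta=c_dk^{-1/d}$ in the ball, and let $M$ be their distance matrix. Here $c_d,c_d',c_d''$ are positive constants depending only on $d$. The Gaussian matrices $G_t$ appearing in (10) are positive semidefinite. For $t\le c_d'\eta$, diagonal dominance gives $G_t\succeq I/2$. Hence, whenever $\sum_iv_i=0$,
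$$-v^\top Mv=\frac1{\sqrt\pi}\int_0^\infty v^\top G_tv\,dt\ge c_d''\eta\|v\|^2 .$$
So $k-1$ eigenvalues of $M$ are at most $-c_d''\eta$. As the trace is zero, the remaining one is at least $c_d''\eta$. Therefore $\delta_k\ge c_d''\eta$.

**Finite VC dimension.** Let $f$ take values in $\{0,1\}$, with rows forming a class of VC dimension at most $d$. Haussler's theorem [10] states that such a class contains at most $e(d+1)(2e/\rho)^d$ vectors at pairwise normalized Hamming distance at least $\rho$.

List the rows of a nonsingular $k\times k$ submatrix in farthest-point order. The $j$-th row then differs from an earlier one in at most $Kkj^{-1/d}$ positions. Subtracting that earlier row and applying Hadamard's inequality gives
$$|\det M|\le(Kk)^{k/2}(k!)^{-1/(2d)}.$$
Hence $\delta_k\le Kk^{1/2-1/(2d)}$.

For tightness, let $M_\ell$ be the hyperplane–point incidence matrix of the $d$-dimensional projective space over $\mathbb F_\ell$, with $\ell$ prime. Its order $k$ lies in $[\ell^d,2\ell^d]$. The matrix $M_\ell M_\ell^\top-\ell^{d-1}I$ is a nonnegative multiple of the all-ones matrix, so
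$$|\det M_\ell|^{1/k}\ge\ell^{(d-1)/2}\ge(k/2)^{1/2-1/(2d)}.$$
Let $f$ be the block-diagonal union of all the $M_\ell$. By Bertrand's postulate, the orders of consecutive blocks have bounded ratios.

It remains to check the VC dimension. A shattered set of $d+1$ points would lie in one hyperplane of one block, so one of its points would be in the span of the others. No row contains those others without that point. The VC dimension is therefore at most $d$.

**Infinite VC dimension.** Every finite $0/1$ matrix is then a submatrix of $f$. If $k+1$ is a power of two, a normalized Hadamard matrix of order $k+1$ yields a $k\times k$ matrix with entries in $\{0,1\}$ and absolute determinant $2^{-k}(k+1)^{(k+1)/2}$. Hence $\sqrt k/2\le\delta_k\le\sqrt k$ for these $k$. ∎
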